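# Chaining, envelopes, and the order of worst-case redundancy over countable alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case redundancy of every i.i.d. class over a countable alphabet, at every block length, up to universal constant factors and an additive constant. It is the sum of two terms. The first is a chaining functional of pairwise divergences. The second measures the redundancy of a union of thin envelope classes that contain a common distribution. It is a multi-letter quantity, but involves no cancellation. The first term alone gives the order of the redundancy when the class may be perturbed at a price proportional to total variation, or when all probabilities on a $k$-letter alphabet are at least $(\log k)/n$. In general the second term cannot be replaced by any function of pairwise divergences. The proofs combine Poisson sampling with the Bednorz–Latała and majorizing measure theorems.**

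## I. Introduction

Let $\mathcal P$ be a class of distributions over a countable alphabet $\mathcal X$, and let $\mathcal P^n$ be the class of their $n$-fold products. The *worst-case redundancy*, or minimax regret, is

$$\hat R(\mathcal P^n)=\inf_{Q_n}\sup_{P\in\mathcal P}\sup_{x_1^n}\log\frac{P^n(x_1^n)}{Q_n(x_1^n)},$$

where $Q_n$ ranges over all distributions on $\mathcal X^n$. Replacing the supremum over $x_1^n$ by an expectation under $P^n$ gives the *expected redundancy* $\bar R(\mathcal P^n)\le\hat R(\mathcal P^n)$. By Shtarkov's theorem [1],

$$\hat R(\mathcal P^n)=\log S(\mathcal P^n),\qquad S(\mathcal P^n)=\sum_{x_1^n}\sup_{P\in\mathcal P}P^n(x_1^n).$$

This identity does not reveal which features of a class make it expensive to compress.

For *envelope classes* $\mathcal P_f=\{P:P\le f\}$ those features are understood. Boucheron, Garivier and Gassiat [2] introduced these classes. They also showed that an arbitrary class has finite worst-case redundancy exactly when it has a summable envelope. Acharya, Jafarpour, Orlitsky and Suresh [3] used Poisson sampling to reduce the redundancy of $\mathcal P_f$ to a sum over symbols, and obtained the order $n^{1/\alpha}$ for the envelope $ci^{-\alpha}$.

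So one envelope decides whether the redundancy of a class is finite. It can be far from deciding the size, since it ignores all relations between the probabilities of different symbols. We show that chaining supplies what is missing. Every member of a class is approximated by a *skeleton*, whose cost is given by a metric functional. What remains is covered by envelopes of small additional mass. The two costs add up to the redundancy, up to constants, with no assumption of convexity, smoothness or bounded likelihood ratios.

Logarithms are natural and $n\ge1$. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$, and allow both sides to be infinite.

## II. Poisson Model

Fix a strictly positive distribution $q$. If it is sampled a Poisson number of times with mean $m$, the multiplicities $N(x)$ are independent Poisson variables with means $mq(x)$. We write $\mathbb E_m$ for expectation under this law, and put

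$$\bar N=N-mq,\quad q(h)=\sum_xq(x)h(x),\quad \langle N,h\rangle=\sum_xN(x)h(x),\quad y^N=\prod_xy(x)^{N(x)}.$$

With $y_P=P/q$, the Shtarkov sum under Poisson sampling is

$$S(\mathcal P^{\mathrm{poi}(n)})=\mathbb E_n\sup_Py_P^N.$$

### A. Properties of Poisson sampling

All families in this section are finite. Dividing a Poisson sample by fair coin tosses gives two independent Poisson samples $N_1,N_2$. Moreover, $((y+y')/2)^N=\mathbb E[y^{N_1}y'^{N_2}\mid N]$. Hence, for nonnegative functions,

$$\mathbb E_{2m}\max_i\Big(\frac{y_i+y_i'}2\Big)^N\le\mathbb E_m\max_iy_i^N\cdot\mathbb E_m\max_iy_i'^N.\tag{1}$$

We need three further facts, proved in Section IV. The first adapts the comparison of fixed-length and Poisson sampling in [3].

**Lemma 1.** Let $y_i\ge0$ and $1\le q(y_i)<\infty$. With $X_1,X_2,\ldots$ i.i.d. from $q$, put

$$r=\log\mathbb E\max_i\prod_{k\le n}y_i(X_k),\qquad r^*=\log\mathbb E_n\max_iy_i^N.$$

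Then $r\le r^*+\log2$. If $r\le n$, then $r^*\le3r$.

The second is a version of the contraction principle [4] that needs no symmetry.

**Lemma 2.** If $q(|h_i|)<\infty$, and $\psi$ is nondecreasing and $1$-Lipschitz, then

$$\mathbb E_m\max_i\langle\bar N,\psi\circ h_i\rangle\le\mathbb E_m\max_i\langle\bar N,h_i\rangle.$$

The third takes the place of Hölder's inequality. That inequality is of no use here, because the redundancy controls only the first moment of the maximal likelihood ratio.

**Lemma 3.** If $y_i\ge1$ and $0\le v_i\le3$, then

$$\log\mathbb E_n\max_iy_i^Ne^{\langle N,v_i\rangle}\le C\Big(\log\mathbb E_n\max_iy_i^N+\mathbb E_n\max_i\langle N,v_i\rangle+1\Big).\tag{2}$$

In particular, for arbitrary $u_i\ge0$,

$$\log\mathbb E_n\max_i(1+2u_i)^N\le C\Big(\log\mathbb E_n\max_i(1+u_i)^N+1\Big).\tag{3}$$

## III. Related work and new results

The Poisson method for envelope classes [3], [5], [6] rests on their product structure. For general classes, Opper and Haussler [7] and Cesa-Bianchi and Lugosi [8] bound the regret by chaining log-probabilities in the supremum norm. Later entropy bounds appear in [9], [10]. To our knowledge, none of these is matched by a lower bound for each individual class.

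The closest result is due to Mourtada [11]. He determines the regret of every subset of the *Gaussian location model*, up to constants, through covering numbers and local Gaussian widths. In that model the regret depends only on pairwise distances. Example 10 below shows that this fails for general i.i.d. classes.

The form of our answer is modeled on the decomposition of empirical processes into a chaining part and a part without cancellation. It was conjectured by Talagrand and proved by Bednorz and Martynek [12], [13]. That theorem concerns expected suprema of symmetrized processes. A Shtarkov sum is an exponential moment of a one-sided supremum of possibly unbounded functions, so the theorem does not apply to it. For uniform laws of large numbers, the passage to one-sided suprema was studied by Vapnik and Chervonenkis [14].

For $j\ge0$ and $a,b\ge0$, let

$$\delta_j(a,b)=(a+b)\min\Big\{1,\;4^j\Big(\frac{a-b}{a+b}\Big)^2\Big\},\qquad d_j(P,Q)=\sum_x\delta_j(P(x),Q(x)),$$

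with $\delta_j(0,0)=0$. The divergence $d_0$ is comparable to squared Hellinger distance, and $d_j$ compares probabilities at relative precision $2^{-j}$.

**Definition 4.** A *chain* for $\mathcal P$ consists of

- a countable set of distributions $Q$, called codewords, with lengths $\ell(Q)$ satisfying $\sum_Qe^{-\ell(Q)}\le1$;
- for each $P\in\mathcal P$, a sequence of codewords $Q_0,Q_1,\ldots$ whose first term, the *root* of $P$, is strictly positive.

Its *cost* is

$$\gamma=\sup_{P\in\mathcal P}\sum_{j\ge0}2^{-j}\big[\ell(Q_j)+n\,d_j(P,Q_j)\big].$$

Let $\Gamma_n(\mathcal P)$ be the infimum of the costs of all chains.

The term $j=0$ is a Hellinger version of the index of resolvability of Barron and Cover [15].

**Definition 5.** Fix a chain, and let $P$ have root $q$. For $j\ge1$, let $h_j$ be the function $(Q_j-Q_{j-1})/q$ clipped to $[-2^{-j-1},2^{-j-1}]$. Put $g_P=\sum_{j\ge1}h_j$, so that $|g_P|\le1/2$. The *skeleton* and the *excess* of $P$ are

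$$P^\circ=q(1+g_P),\qquad e_P=(P-P^\circ)_+.$$

Write $\mathcal P(q)$ for the members with root $q$. The *envelope term* of the chain is

$$B=\sup_q\;\log\sum_{x_1^n}\sup_{P\in\mathcal P(q)}\prod_{i\le n}(q+e_P)(x_i).$$

Lemma 12 will show that $\|e_P\|_1\le C\gamma/n$. Each $q+e_P$ is therefore an envelope of mass $1+O(\gamma/n)$, and its envelope class contains both $q$ and the normalization of $q+e_P$. It follows that the term of $B$ indexed by $q$ is within $C\gamma$ of the redundancy of $\bigcup_{P\in\mathcal P(q)}\mathcal P_{q+e_P}$. Relative to $q$, every factor in $B$ is at least one, so gains on some symbols are never offset by losses on others.

Our main result is the following.

**Theorem 6.** For every class $\mathcal P$ over a countable alphabet and every $n$:

(a) $\Gamma_n(\mathcal P)\le C(\hat R(\mathcal P^n)+1)$.

(b) Every chain satisfies

$$\hat R(\mathcal P^n)\le C(\gamma+B+1)\qquad\text{and}\qquad B\le C(\hat R(\mathcal P^n)+\gamma+1).$$

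Consequently, for any chain of cost at most $2\Gamma_n(\mathcal P)+1$,

$$\boxed{\;\hat R(\mathcal P^n)+1\;\asymp\;\Gamma_n(\mathcal P)+B+1.\;}$$

The two terms need not be optimized jointly. The chain is chosen from the divergences alone, and every nearly optimal choice works.

The first term has a meaning of its own. Let $\rho(\mathcal P,\mathcal P')=\sup_{P\in\mathcal P}\inf_{P'\in\mathcal P'}\|P-P'\|_1$.

**Theorem 7.** For every class over a countable alphabet and every $n$,

$$\Gamma_n(\mathcal P)+1\asymp\inf_{\mathcal P'}\big\{\hat R(\mathcal P'^n)+n\rho(\mathcal P,\mathcal P')\big\}+1,$$

where $\mathcal P'$ ranges over all classes on that alphabet. Moreover,

$$\Gamma_n(\mathcal P)\le C\sum_{j\ge0}2^{-j}\big(\bar R(\mathcal P^{4^jn})+1\big).\tag{4}$$

For example, suppose the expected redundancy is $O(n^\alpha)$ with $0\le\alpha<1/2$. Then for each $n$ the class lies within $\ell_1$ distance $O(n^{\alpha-1})$ of a class with worst-case redundancy $O(n^\alpha)$. This holds even if its own worst-case redundancy is infinite.

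The envelope term has a single-letter upper bound, to which well-sampled symbols contribute little. Let $f=\sup_{P\in\mathcal P}P$ and

$$U_n(\mathcal P)=\sup_{P\in\mathcal P}\sum_x\min\{nf(x),\,e^{-nP(x)}\}.$$

**Corollary 8.**

(a) Every class satisfies $\hat R(\mathcal P^n)\le C(\Gamma_n(\mathcal P)+U_n(\mathcal P)+1)$. In particular, if $|\mathcal X|=k$ and all probabilities are at least $(\log k)/n$, then $\hat R(\mathcal P^n)+1\asymp\Gamma_n(\mathcal P)+1$.

(b) If $\mathcal P'$ is the image of $\mathcal P$ under a map that increases no $d_j$, then $\Gamma_n(\mathcal P')\le C(\Gamma_n(\mathcal P)+1)$ and

$$\hat R(\mathcal P'^n)\le C\big(\hat R(\mathcal P^n)+U_n(\mathcal P')+1\big).$$

Part (b) is a counterpart of the Gaussian comparison theorem of [11]. It also shows that $\Gamma_n+1$ depends, up to constant factors, only on the divergences between members of the class.

When likelihood ratios are bounded, the envelope term reduces to an ordinary expectation.

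**Corollary 9.** Suppose $0<P(x)\le LP'(x)$ for all $P,P'\in\mathcal P$ and all $x$. There is a chain with roots in $\mathcal P$ for which $\hat R(\mathcal P^n)+1$ is within factors depending only on $L$ of

$$\Gamma_n(\mathcal P)+\max_q\;\mathbb E_{X_1^n\sim q^n}\sup_{P\in\mathcal P(q)}\sum_{i\le n}\frac{e_P(X_i)}{q(X_i)}+1.$$

Even for bounded ratios, a term that goes beyond pairwise divergences is unavoidable.

**Example 10.** Let $n\ge2$ and $k=n^2$. For each $n$-element set $A\subset\{1,\ldots,k\}$, define

$$P_A^+(x)=\frac{1+\mathbf 1_A(x)}{4k},\qquad P_A^-(x)=\frac{2-\mathbf 1_A(x)}{4k}\qquad(1\le x\le k),$$

and put the remaining mass on the symbol $0$.

For either sign, the ratio $P_A^\pm/P_{A'}^\pm$ has the same law under $P_{A'}^\pm$. It equals $2$ with probability $|A\setminus A'|/(4k)$, equals $1/2$ with twice that probability, and otherwise equals $1$. So the two classes have identical pairwise $d_j$'s and Csiszár divergences.

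The minus class has an envelope of mass $1+1/(4n)$, so its redundancy is at most $1/4$. In the plus class, a single $A$ can contain all nonzero symbols of any $x_1^n$. Its redundancy is therefore $n\log(5/4-1/(4n))\ge n/9$.

## IV. Proofs

### A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $s_k=\mathbb E\max_i\prod_{l\le k}y_i(X_l)$. This sequence is submultiplicative, and it is nondecreasing because $q(y_i)\ge1$. We have $e^{r^*}=\mathbb Es_M$, where $M$ is Poisson with mean $n$. Since $\Pr(M\ge n)\ge1/2$, the first claim follows. Also $s_k\le s_n^{1+k/n}$, so $r^*\le r+n(e^{r/n}-1)$. This is at most $3r$ when $r\le n$. ∎

*Proof of Lemma 2.* Sums over finite sets of symbols converge to the full sums in $L^1$. By independence, it therefore suffices to insert $\psi$ at one symbol, that is, to prove

$$\mathbb E\max_i(b_i+\xi\psi(t_i))\le\mathbb E\max_i(b_i+\xi t_i)$$

for real $b_i,t_i$ and a centered variable $\xi$. Every centered law is a mixture of centered laws on at most two points. So let $\xi$ equal $\lambda/p$ with probability $p$, and $-\lambda/(1-p)$ otherwise, where $\lambda\ge0$. The right side is then

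$$\max_{i,k}\big\{pb_i+(1-p)b_k+\lambda(t_i-t_k)\big\}.$$

This maximum is at least $\max_ib_i$, so it does not change when $t_i-t_k$ is replaced by its positive part. The same holds for the left side, and $(\psi(t_i)-\psi(t_k))_+\le(t_i-t_k)_+$. ∎

*Proof of Lemma 3.* We add an independent sample and select a witness from the union, a device from [16], [17].

Let $K=135$, so that $e^{2v}-1\le Kv$ on $[0,3]$. Let $W$ be the sum of $K-1$ fresh independent copies of $N$, and put $Z=N+W$. Set $m=2K\,\mathbb E_n\max_i\langle N,v_i\rangle$. The event $G=\{\max_i\langle W,v_i\rangle\le m\}$ is independent of $N$ and has probability at least $1/2$.

The function $\Psi(N)=\max_iy_i^Ne^{\langle N,v_i\rangle}$ is nondecreasing. Let $(y,v)$ be the first pair attaining $\Psi(Z)$. Given $Z$, each of its points belongs to $N$ independently with probability $1/K$. On $G$ we have $\langle N,v\rangle\ge\langle Z,v\rangle-m$. Thus

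$$\Pr(G\mid Z)\le\exp\Big(2m-2\langle Z,v\rangle+\tfrac1K\langle Z,e^{2v}-1\rangle\Big)\le e^{2m-\langle Z,v\rangle}.$$

It follows that

$$\tfrac12\mathbb E\Psi(N)\le\mathbb E[\Psi(Z)\mathbf 1_G]\le e^{2m}\,\mathbb E\max_iy_i^Z\le e^{2m}\big(\mathbb E_n\max_iy_i^N\big)^K,$$

which proves (2).

For (3), take $y_i=1+u_i$ and $v_i=u_i/(1+u_i)$. Then $1+2u_i\le y_ie^{v_i}$ and $v_i\le\log y_i$. By Jensen's inequality, the second term on the right of (2) is at most the first. ∎

### B. Divergences and skeletons

Splitting the sum where $2^js$ crosses $1$ gives

$$\sum_{j\ge0}2^{-j}\min\{1,4^js^2\}\le4s\qquad(s\ge0).\tag{5}$$

**Lemma 11.**

(i) $d_j(P,Q)\le C(d_j(P,P')+d_j(P',Q))$, and $\sum_j2^{-j}d_j(P,P')\le4\|P-P'\|_1$.

(ii) Suppose $\bar R(\mathcal P^m)<\infty$. For some $t\le C(\bar R(\mathcal P^m)+1)$, there are at most $e^t$ members of $\mathcal P$ such that every $P\in\mathcal P$ satisfies $m\,d_0(P,Q)\le t$ for one of them, $Q$.

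*Proof.* (i) Let $a\ge b\ge0$ and $s\ge0$, with $a>0$. If $a/2\le s\le2a$, the three pairwise sums are comparable to $a$. Each $\delta_j$ is then comparable to $\min\{a,4^j\Delta^2/a\}$, where $\Delta$ is the corresponding difference, and the claim follows. Otherwise $\delta_j(a,s)\ge(a+s)/9\ge\delta_j(a,b)/18$. The second assertion follows from (5).

(ii) Let $M=\lfloor4e^{2\bar R(\mathcal P^m)}\rfloor+1$ and $t=4\log(2M)$. Suppose $M$ members satisfy $m\,d_0>t$ pairwise. Since $\sum_x\sqrt{P(x)Q(x)}\le1-d_0(P,Q)/4$, maximum likelihood identifies each from $m$ samples with error at most $Me^{-t/4}=1/2$. Fano's inequality gives $\bar R(\mathcal P^m)\ge\frac12\log M-\log2$, a contradiction. A maximal separated set therefore has the required properties. ∎

By (i), each member of $\mathcal P$ can borrow the codewords of a nearby member of another class. Hence

$$\Gamma_n(\mathcal P)\le C\big(\Gamma_n(\mathcal P')+n\rho(\mathcal P,\mathcal P')\big).\tag{6}$$

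Also by (i), a prospective root with zeros can be moved by at most $1/n$ in $\ell_1$ to make it strictly positive. This changes $n\,d_0+1$ by at most a constant factor. We do so whenever needed.

We will repeatedly use

$$a+b\le289\,\delta_0(a,b)\qquad\text{whenever }|a-b|>b/8.\tag{7}$$

**Lemma 12.** A chain of finite cost $\gamma$ has at most $e^\gamma$ roots, and $n\|P-P^\circ\|_1\le C\gamma$ for every $P$. For each root $q$, each $m\le n$ and each $|s|\le2$,

$$\mathbb E_m\exp\Big(\sup_{P\in\mathcal P(q)}s\langle\bar N,g_P\rangle\Big)\le e^{C\gamma}.\tag{8}$$

The bound (8) also holds when $N$ counts exactly $n$ i.i.d. samples from $q$ and $\bar N=N-nq$.

*Proof.* Every root has length at most $\gamma$, so Kraft's inequality bounds their number.

The rest is a truncated chaining argument in the manner of [13], [18]. Fix $P$ with root $q$, and put

$$b_j=q\min\{1,\,4^j(P-Q_j)^2/q^2\}.$$

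At each symbol,

$$b_j\le C\big(\delta_j(P,Q_j)+\delta_0(P,q)\big).\tag{9}$$

Indeed, if $|P-q|>q/8$, use (7). Otherwise, either $Q_j\le2q$ and $P+Q_j$ is comparable to $q$, or $Q_j>2q$ and $\delta_j(P,Q_j)\ge cq$.

We next bound $|P-P^\circ|$. Where $|P-q|>q/8$, it is at most $C\delta_0(P,q)$ by (7). At any other symbol, let $\tau\ge1$ be the first $j$ with $|P-Q_j|>2^{-j}q/8$. No increment before $\tau$ is clipped. If $\tau=\infty$, then $P^\circ=P$ at that symbol. Otherwise

$$|P-P^\circ|\le|P-Q_{\tau-1}|+2^{-\tau}q\le2^{1-\tau}q\le128\cdot2^{-\tau}b_\tau.$$

Summing over symbols and using (9) gives $n\|P-P^\circ\|_1\le C\gamma$. Since $qh_j^2\le4^{-j}(2b_j+8b_{j-1})$ pointwise, we also have

$$n\sum_{j\ge1}2^jq(h_j^2)\le C\gamma.\tag{10}$$

Put $w_j=s2^jh_j$, so that $|w_j|\le1$. Under either form of sampling, $\mathbb Ee^{\langle\bar N,w_j\rangle}\le e^{nq(w_j^2)}$. Given $q$, the function $w_j$ depends only on the pair $(Q_{j-1},Q_j)$. Summing over all pairs of codewords, define

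$$Z_j=\sum_{Q_{j-1},Q_j}\exp\big(\langle\bar N,w_j\rangle-nq(w_j^2)-\ell(Q_{j-1})-\ell(Q_j)\big).$$

Then $\mathbb EZ_j\le1$. By (10) and concavity of the logarithm, every $P\in\mathcal P(q)$ satisfies

$$s\langle\bar N,g_P\rangle=\sum_{j\ge1}2^{-j}\langle\bar N,w_j\rangle\le C\gamma+\log\sum_{j\ge1}2^{-j}Z_j.$$

Exponentiating and taking expectations proves (8). ∎

### C. Proof of Theorem 6(b)

We first show that the redundancy controls the moderate and the large likelihood ratios separately.

**Lemma 13.** Let $\mathcal A$ be a finite class and $q$ a strictly positive distribution, with $n\,d_0(P,q)\le t$ for all $P\in\mathcal A$. Put $R^*=\log S(\mathcal A^{\mathrm{poi}(n)})$ and

$$y_P=P/q,\qquad a_P=\min\{y_P,2\}-1,\qquad z_P=\max\{y_P/2,1\}.$$

Then

$$nq(a_P^2)\le3t,\qquad\mathbb E_n\max_P\langle\bar N,a_P\rangle\le3(R^*+t),\qquad\log\mathbb E_n\max_Pz_P^N\le R^*+Ct.$$

*Proof.* The first bound follows from $a_P^2\le3(y_P-1)^2/(y_P+1)$.

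For the second, we average with $q$, as is standard in the analysis of maximum likelihood. Let $\psi_P=\log((1+y_P)/2)$. By (1) and Jensen's inequality, $\mathbb E_{2n}\max_P\langle N,\psi_P\rangle\le R^*$. Bounding relative entropy by $\chi^2$ divergence gives $-q(\psi_P)\le d_0(P,q)/2$. Hence

$$\mathbb E_{2n}\max_P\langle\bar N,\psi_P\rangle\le R^*+t.$$

Now $a_P=\min\{2e^{\psi_P}-2,1\}$ is a nondecreasing $3$-Lipschitz function of $\psi_P$, so Lemma 2 applies. By Jensen's inequality, passing from $\mathbb E_{2n}$ to $\mathbb E_n$ can only decrease the expected maximum of the centered sums.

For the third, order $\mathcal A$, and let $D_P$ be the set of count vectors for which $P$ is the first maximizer of $z_P^N$. Write $\Pi_\lambda$ for the law of independent Poisson counts with means $\lambda(x)$. A change of measure gives

$$\mathbb E_{2n}\big[z_P^N\mathbf 1_{D_P}\big]=e^{n\|(P-2q)_+\|_1}\;\Pi_{n\max\{P,2q\}}(D_P).$$

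The exponent is at most $Ct$ by (7).

Consider lowering a count at a symbol where $P\le2q$. This leaves $z_P^N$ unchanged and cannot increase any competitor, so it preserves $D_P$. The means $n\max\{P,2q\}$ exceed $nP$ only at such symbols. A monotone coupling therefore gives $\Pi_{n\max\{P,2q\}}(D_P)\le\Pi_{nP}(D_P)$.

The sets $D_P$ form a partition, so $\sum_P\Pi_{nP}(D_P)\le e^{R^*}$. This proves the bound under $\mathbb E_{2n}$. It holds under $\mathbb E_n$ as well, since $z_P\ge1$. ∎

We now prove (b). Assume $\gamma<\infty$. Both $\hat R$ and $B$ are suprema over finite subclasses, so we may take $\mathcal P$ finite. There are at most $e^\gamma$ roots, and Shtarkov sums are subadditive under unions, so we may also assume a single root $q$. Put

$$R=\hat R(\mathcal P^n),\qquad u_P=e_P/q=(y_P-1-g_P)_+,\qquad B^*=\log\mathbb E_n\max_P(1+u_P)^N.$$

*Bound on $R$.* If $B>n$, then $y_P\le\frac32(1+u_P)$ gives $R\le n+B\le2B$. Otherwise $B^*\le3B$ by Lemma 1. Since

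$$y_P\le\tfrac12\big[(1+2g_P)+(1+2u_P)\big],$$

inequality (1) gives

$$S(\mathcal P^{\mathrm{poi}(n)})\le\mathbb E_{n/2}\max_P(1+2g_P)^N\cdot\mathbb E_{n/2}\max_P(1+2u_P)^N.$$

In the first factor, $(1+2g_P)^N\le\exp(2\langle\bar N,g_P\rangle+nq(g_P))$, and $q(g_P)\le\|P-P^\circ\|_1$. That factor is thus at most $e^{C\gamma}$ by Lemma 12. The second factor is at most $e^{C(B^*+1)}$ by monotonicity and (3). Lemma 1 now yields $R\le C(\gamma+B+1)$.

*Bound on $B$.* Suppose $R>n$. Use $1+u_P\le1+y_P$ and expand the product over subsets of positions. This gives $e^B\le2^nS(\mathcal P^n)$, so $B\le2R$.

Otherwise $R^*\le3R$, and Lemma 13 applies with $t=\gamma$. Put $v_P=(a_P-g_P)_+$. Then $0\le v_P\le\min\{u_P,3/2\}$, and

$$1+u_P\le z_Pe^{2v_P}.\tag{11}$$

To check (11), note that $u_P=v_P$ where $y_P\le2$. Elsewhere $v_P\ge1/2$ and $1+u_P\le y_P+\frac12\le\frac52z_P$.

Apply Lemma 2 to the positive part, and then Lemmas 12 and 13:

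$$\mathbb E_n\max_P\langle N,v_P\rangle\le n\max_P\|e_P\|_1+\mathbb E_n\max_P\langle\bar N,a_P\rangle+\mathbb E_n\max_P\langle\bar N,-g_P\rangle\le C(R+\gamma).$$

By (11), (2) and the last bound of Lemma 13, $B^*\le C(R+\gamma+1)$. Finally, $B\le B^*+\log2$. ∎

### D. Proof of Theorem 6(a)

We use the theorem of Bednorz and Latała [19], combined with Talagrand's majorizing measure theorem [13].

**Theorem 14** ([13], [19])**.** Let $T\subset\mathbb R^K$ be finite, and let $b=\mathbb E\max_{t\in T}\sum_i\varepsilon_it_i$ for independent fair signs $\varepsilon_i$. There are sets $T_m\subset\mathbb R^K$ with $|T_m|\le2^{2^m}$, and a decomposition $t=t'+t''$ of each $t\in T$, such that

$$\sum_{m\ge0}2^{m/2}\operatorname{dist}_2(t',T_m)\le Cb,\qquad\|t''\|_1\le Cb.$$

From it we derive a one-sided lower bound for Poisson processes. The use of a prior, averaging over the sample, and a minimax argument follows [12], [13]. The additional step is to symmetrize only those functions for which the sample is typical.

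**Lemma 15.** Let $(a_P)_{P\in\mathcal A}$ be a finite family of bounded functions, and let $s\ge1$. Suppose $nq(a_P^2)\le s^2$ for all $P$, and $\mathbb E_n\max_P\langle\bar N,a_P\rangle\le s$. Put

$$\varphi_j(P,P')=n\,q\big(\min\{1,4^j(a_P-a_{P'})^2\}\big).$$

There are lengths $\ell$ on a subset of $\mathcal A$, satisfying Kraft's inequality, such that every $P$ has approximants $P_1,P_2,\ldots$ in that subset with

$$\sum_{j\ge1}2^{-j}\big[\ell(P_j)+\varphi_j(P,P_j)\big]\le Cs.$$

*Proof.* For a distribution $\pi$ on $\mathcal A$ and a nonnegative function $\varphi$ of pairs, define

$$\Phi(P;\pi,\varphi)=-\log\sum_{P'}\pi(P')e^{-\varphi(P,P')}.$$

*Step 1: restricted symmetrization.* Let $Z$ be a Poisson sample with means $2nq$ and points $x_1,\ldots,x_K$. Let

$$\mathcal A_Z=\{P:\langle Z,a_P\rangle\ge2nq(a_P)-2s\}.$$

By Chebyshev's inequality, each $P$ belongs to $\mathcal A_Z$ with probability at least $1/2$.

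Attach fair signs to the points. Those with positive sign form a Poisson sample $N$ with means $nq$. For $P\in\mathcal A_Z$,

$$\sum_i\varepsilon_ia_P(x_i)=2\langle N,a_P\rangle-\langle Z,a_P\rangle\le2\langle\bar N,a_P\rangle+2s.$$

Let $b(Z)$ be the conditional expected maximum of the left side over $\mathcal A_Z$, and put $b(Z)=0$ if that set is empty. Each $\langle\bar N,a_P\rangle$ has variance at most $s^2$, so the negative part of their maximum has mean at most $s$. Its positive part therefore has mean at most $2s$, and $\mathbb Eb(Z)\le6s$.

*Step 2: a bound on the sample.* Fix $\pi$ and $Z$, and let

$$\varphi_j^Z(P,P')=\sum_i\min\{1,4^j(a_P-a_{P'})^2(x_i)\}.$$

Apply Theorem 14 to the vectors $t_P=(a_P(x_i))_i$ with $P\in\mathcal A_Z$. At scale $j$, give $P$ a label with three entries:

- the least $m=m_j(P)\ge0$ with $4^j\operatorname{dist}_2(t_P',T_m)^2\le2^m$;
- a nearest point to $t_P'$ in $T_m$;
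- the integer $k=k_j(P)=\big\lceil\sum_i\min\{1,4^j(t''_{P,i})^2\}\big\rceil$.

Two members with the same label satisfy $\varphi_j^Z\le8(2^m+k)$. So if $D$ is the set of members sharing the label of $P$, then

$$\Phi(P;\pi,\varphi_j^Z)\le8(2^m+k)+\log\frac1{\pi(D)}.$$

The weights $w_D=\exp(-2\cdot2^m-k)$ sum to at most one over all labels. Hence $\sum_D\pi(D)\log(w_D/\pi(D))\le1$, and

$$\sum_{P\in\mathcal A_Z}\pi(P)\Phi(P;\pi,\varphi_j^Z)\le1+10\sum_{P\in\mathcal A_Z}\pi(P)\big(2^{m_j(P)}+k_j(P)\big).$$

If $m_j(P)=m\ge1$, minimality gives $2^{-j}<2^{-(m-1)/2}\operatorname{dist}_2(t_P',T_{m-1})$. Summing a geometric series for each $m$,

$$\sum_{j\ge1}2^{-j}2^{m_j(P)}\le1+4\sum_{m\ge0}2^{m/2}\operatorname{dist}_2(t_P',T_m).$$

By (5), $\sum_{j\ge1}2^{-j}k_j(P)\le1+4\|t_P''\|_1$. Together these bounds give

$$\sum_{P\in\mathcal A_Z}\pi(P)\sum_{j\ge1}2^{-j}\Phi(P;\pi,\varphi_j^Z)\le C(b(Z)+1).\tag{12}$$

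*Step 3: removing the sample.* Since $1-e^{-w}\ge w/2$ on $[0,1]$, the Poisson Laplace transform gives $\mathbb Ee^{-\varphi_j^Z(P,P')}\le e^{-\varphi_j(P,P')}$. So

$$Y=\exp\big(\Phi(P;\pi,\varphi_j)-\Phi(P;\pi,\varphi_j^Z)\big)$$

has mean at most one. Multiply $\log Y\le Y$ by $\mathbf 1\{P\in\mathcal A_Z\}$ and take expectations:

$$\tfrac12\Phi(P;\pi,\varphi_j)\le\mathbb E\big[\mathbf 1\{P\in\mathcal A_Z\}\,\Phi(P;\pi,\varphi_j^Z)\big]+1.$$

Put $\Psi(P;\pi)=\sum_{j\ge1}2^{-j}\Phi(P;\pi,\varphi_j)$. By (12) and Step 1, $\sum_P\pi(P)\Psi(P;\pi)\le Cs$ for every $\pi$.

The function $\Psi(P;\cdot)$ is convex, and it is continuous because $\varphi_j\le n$. By the minimax theorem,

$$\min_\mu\max_P\Psi(P;\mu)=\max_\pi\min_\mu\sum_P\pi(P)\Psi(P;\mu)\le Cs.$$

Fix a minimizing $\mu$.

*Step 4: codewords.* For $j,k\ge1$, consider the members with $k-1\le\Phi(P;\mu,\varphi_j)<k$. Each of them satisfies

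$$\mu\{P':\varphi_j(P,P')\le k+1\}\ge e^{-k}-e^{-k-1}\ge e^{-k-1}.$$

Choose a maximal subset of these members with pairwise $\varphi_j>4(k+1)$. Since $\sqrt{\varphi_j}$ is a pseudometric, the corresponding balls are disjoint, so the subset has at most $e^{k+1}$ elements.

Give its elements length $2k+j+1$. If a member is chosen for several pairs $(j,k)$, keep its smallest length. Kraft's inequality holds. By maximality, every $P$ has at each scale an approximant with

$$\ell(P_j)+\varphi_j(P,P_j)\le6\,\Phi(P;\mu,\varphi_j)+j+11.$$

Multiply by $2^{-j}$ and sum. ∎

We now prove (a). Let $R=\hat R(\mathcal P^n)$. A chain with a single codeword of length zero costs at most $4n$, which settles the case $R>n$.

If $R\le n$, the envelope of $\mathcal P$ is summable, so $\mathcal P$ contains a finite $1/n$-net in $\ell_1$. By (6), we may assume that $\mathcal P$ is finite.

By Lemma 11(ii), we can partition $\mathcal P$ into at most $e^t$ cells, where $t\le C(R+1)$, such that each cell has a strictly positive root $q$ with $n\,d_0(P,q)\le t$ throughout the cell. By Lemmas 1 and 13, Lemma 15 applies in each cell to $a_P=\min\{P/q,2\}-1$, with $s=C(R+1)$.

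For $P,P'$ in one cell,

$$n\,d_j(P,P')\le C(\varphi_j(P,P')+t).$$

Indeed, where both probabilities lie within $q/8$ of $q$, the summands of $n\,d_j$ and $\varphi_j$ are comparable. At all other symbols, (7) gives $P+P'\le C(\delta_0(P,q)+\delta_0(P',q))$.

Take $Q_0=q$ and $Q_j=P_j$ for $j\ge1$. Give each root length $t+\log2$, and add that amount to the lengths from Lemma 15. The result is a chain of cost at most $C(R+1)$. If all members of $\mathcal P$ are strictly positive, the construction can take all roots in $\mathcal P$. ∎

### E. Proof of Theorem 7

By (6) and Theorem 6(a), every $\mathcal P'$ satisfies

$$\Gamma_n(\mathcal P)\le C\big(\hat R(\mathcal P'^n)+n\rho(\mathcal P,\mathcal P')+1\big).$$

Conversely, take a chain of cost $\gamma$. Let $\mathcal P'$ consist of the distributions $P'=P^\circ/\sigma_P$, where $\sigma_P=\|P^\circ\|_1\in[1/2,3/2]$. By Lemma 12, both $n|\sigma_P-1|$ and $n\|P-P'\|_1$ are at most $C\gamma$. For a sequence $x_1^n$ with counts $N$,

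$$\log\frac{P'^n(x_1^n)}{q^n(x_1^n)}\le\langle\bar N,g_P\rangle+n(\sigma_P-1-\log\sigma_P)\le\langle\bar N,g_P\rangle+C\gamma.$$

Apply the fixed-length form of (8) and sum over the roots. This gives $\hat R(\mathcal P'^n)\le C\gamma$.

For (4), choose $Q_j$ from the net of Lemma 11(ii) with $m=4^jn$, and call its parameter $t_j$. Give the elements of this net length $t_j+j+1$. Since $n\,d_j\le4^jn\,d_0$, the cost is at most $C\sum_j2^{-j}(t_j+j+1)$. ∎

### F. Proofs of Corollaries 8 and 9

As before, bounds on $B$ need only be proved for a finite class with one root $q$.

*Proof of Corollary 8.* (a) Here we factor over symbols, as in [3]. Put $\nu=nq$. Since $ne_P\le nf$ and $n\|e_P\|_1\le C\gamma$,

$$B^*\le C\gamma+\sum_x\log\mathbb E_n\sup_{0\le\lambda\le nf(x)}\Big(1+\frac\lambda{\nu(x)}\Big)^{N(x)}e^{-8\lambda}.$$

Fix $x$. Dropping $e^{-8\lambda}$ bounds its term by $nf(x)$.

For a second bound, note that the supremum equals $1$ when $N(x)\le8\nu$. When $N(x)=m>8\nu$, it is at most $(m/(8\nu))^me^{8\nu-m}$. This value of $N(x)$ has probability at most $e^{-\nu}(e\nu/m)^m$. The expectation is therefore at most

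$$1+e^{7\nu}\sum_{m>8\nu}8^{-m}\le1+2e^{-2\nu}.$$

Choose any $P$ with root $q$. Where $q\ge P/2$, we have $e^{-2\nu}\le e^{-nP}$. Elsewhere use $1\le e^{-nP}+nP$. By (7), the sum of $nP$ over those symbols is at most $C\gamma$. Thus $B^*\le C\gamma+2U_n(\mathcal P)$, and Lemma 1 and Theorem 6 give the bound. If all probabilities are at least $(\log k)/n$, then $U_n(\mathcal P)\le1$.

(b) Take a chain for $\mathcal P$. For each codeword $Q$ and all integers $j,k\ge0$, choose a member $P_{j,Q,k}\in\mathcal P$ with $n\,d_j(P_{j,Q,k},Q)\le k$, if one exists. Give its image length $\ell(Q)+j+k+1$. These lengths satisfy Kraft's inequality.

At scale $j$, approximate the image of $P$ by the image of $P_{j,Q_j,k}$, where $k=\lceil n\,d_j(P,Q_j)\rceil$. By Lemma 11(i), this chain for $\mathcal P'$ costs at most $C(\gamma+1)$. The bound on the redundancy follows from part (a) and Theorem 6(a). ∎

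*Proof of Corollary 9.* Apply the construction in the proof of Corollary 8(b) to the identity map. It gives a chain with roots in $\mathcal P$ and cost at most $C(\Gamma_n(\mathcal P)+1)$. By Theorem 6, this chain satisfies $\hat R(\mathcal P^n)+1\asymp\Gamma_n(\mathcal P)+B+1$. Its excesses satisfy $u_P\le L$.

For one root, let $A=\mathbb E\max_P\sum_{i\le n}u_P(X_i)$. Jensen's inequality and $\log(1+u)\ge u/(1+L)$ give $B\ge A/(1+L)$.

For the reverse bound, split a Poisson sample into blocks of length $n$ to get $\mathbb E_n\max_P\langle N,u_P\rangle\le2A$. By (2) with $y_P=1$ and $v_P=u_P/L$,

$$\log\mathbb E_n\max_P(1+u_P/L)^N\le C(A+1).$$

Applying (3) $\lceil\log_2L\rceil$ times, and then Lemma 1, bounds $B$ by $A+1$ times a constant depending only on $L$. ∎
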